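# On Value Equivalence Theorems for Multiplayer Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplayer zero-sum game has two classical solutions: its Nash equilibrium payoffs, and the Shapley value of the function that assigns to each coalition its minmax value against the other players. We show that for separable zero-sum games, i.e. zero-sum polymatrix games, the two agree asymptotically when every player has a small influence on every other.

Suppose that each player has at most $m$ strategies and receives the average of bounded games with $d$ neighbors. On any such network, the Shapley value is within $O(\sqrt{\log m/d})$, on average over the players, of the payoffs of a profile with average regret $O(\sqrt{\log m/d})$. This rate is optimal. If the payoffs are slightly perturbed at random and $d$ is large enough, the Shapley value is also close, on average and in expectation, to the payoffs of every exact equilibrium and of no-regret learners.

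When a fixed separable zero-sum game is replicated, its Shapley value converges to one particular equilibrium payoff vector, the Steiner point of the polytope of equilibrium payoffs. Finally, we prove a converse. For every non-separable zero-sum game there is a separable zero-sum game such that the limiting Shapley value of their sum is not an equilibrium payoff vector.

## 1 Introduction

The paper in which von Neumann proved the minmax theorem [18] also proposes a way to use it in zero-sum games with more than two players. A coalition $S$ plays against its complement, and the value $v(S)$ of this two-player game measures the strength of $S$. Shapley [20] turned these numbers into a payoff $\varphi_u$ for each player $u$. For zero-sum games this is the value of strategic games axiomatized by Kohlberg and Neyman [13]. Nash's theory [17] has no coalitions or side payments. The two theories give the same payoffs in two-player zero-sum games, and in general they disagree from three players on.

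Much of the two-player theory does survive in *separable zero-sum games* [6]. Here the players are the nodes of a graph, each edge is a two-player game, and the payoffs of all players add up to zero in every outcome. Extending [10], Cai and Daskalakis [8] showed that in these games

1. the equilibria form a convex set;
2. an equilibrium can be found by linear programming;
3. the time averages of no-regret learners approach equilibrium.

The complexity of the neighboring classes that they considered has since been determined [2, 3]. One thing that does not survive is the *value*. Different equilibria can pay a player different amounts, and an equilibrium strategy need not guarantee its payoff [7, 8]. This leads us to ask: *in a separable zero-sum game, is the value of von Neumann and Shapley related to the equilibrium payoffs? And if there are many equilibrium payoffs, does it choose among them?*

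If some equilibrium guarantees every player her payoff, then $v$ is additive [11] and the answer is immediate. In general it looks negative. Consider a referee who must order one of two contestants to pay a dollar to the other. This is a separable zero-sum game in which the referee gets $0$ in every outcome. But she is a useful ally, and her Shapley value is $2/3$, while that of each contestant is $-1/3$. We show that such discrepancies disappear, on average, when no player has much influence on any other single player.

**Networks of Small Players.** Let there be $n$ players, and let player $u$ have $m_u$ strategies. As in [5], the *influence* $\ell_{uw}$ of $w$ on $u\ne w$ is the largest change in $u$'s payoff that $w$ can cause by changing her strategy. We put $\ell_{uu}=0$. A game is *$d$-diffuse* if all influences are at most $1/d$, and all row and column sums of $(\ell_{uw})$ are at most $1$. An example is any graph of maximum degree $d$ with edge payoffs in $[-\frac1{2d},\frac1{2d}]$. The total payoff of a player can still be of order one.

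Let $B_u(y)$ be the payoff of $u$'s best response to the mixed profile $y$. The *defect* of a vector $p$ with $\sum_up_u=0$ is

$$\operatorname{def}(p)=\min_y\operatorname{def}(p,y),\qquad \operatorname{def}(p,y)=\frac1n\sum_u\big(B_u(y)-p_u\big)_+ .$$

We measure distances by $\|p\|=\frac1n\sum_u|p_u|$. In a zero-sum game, the vectors of defect $0$ are exactly the equilibrium payoff vectors. A vector of defect $\epsilon$ is within $2\epsilon$ of the payoffs of a profile with average regret at most $\epsilon$ (Lemma 2.1).

**Theorem 1.1.** *The Shapley value $\varphi$ of every separable zero-sum game satisfies*

$$\operatorname{def}(\varphi)\le\frac2n\sum_w\Big(\ln m_w\cdot\sum_u\ell_{uw}^2\Big)^{1/2}.$$

*In particular, if the game is $d$-diffuse and has at most $m$ strategies per player, then $\operatorname{def}(\varphi)\le2\sqrt{\ln m/d}$.*

The profile in the proof is explicit: each player does what a random coalition containing her would tell her to do in its fight against the rest. At some cost in the rate, the regret of every player can be made small.

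**Corollary 1.1.** *Consider a $d$-diffuse separable zero-sum game with at most $m\ge2$ strategies per player, and let $\delta=(\ln m/d)^{1/4}$. There is a $\delta$-approximate Nash equilibrium whose payoff vector $p$ satisfies $\|p-\varphi\|\le4\delta+4\delta^2$.*

The closest earlier results that we know are the value equivalence theorems for markets. They say that the Shapley value of a large economy is close to a competitive payoff [4, 9, 12, 14], or lies in an approximate core [21]. They describe players by types or attributes, whereas Theorem 1.1 allows any network, with $n$ arbitrarily larger than $d$. Also, competitive payoffs lie in the core, while the core of a zero-sum game is empty unless $v$ is additive. We know of no earlier equivalence theorem between the Shapley value and Nash equilibrium for network games.

The rate in Theorem 1.1 cannot be improved, and approximate equilibria cannot be replaced by exact ones.

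**Theorem 1.2.** *There are constants $c,q_0>0$ with the following property. For all integers $r\ge1$ and $q\ge q_0$, with $m=2^r$ and $d=2qr$, some $d$-diffuse separable zero-sum game with at most $m$ strategies per player has $\operatorname{def}(\varphi)\ge c\sqrt{\ln m/d}$. Its unique equilibrium pays everyone $0$, while a quarter of the players have Shapley value at least $c$.*

**Exact Equilibria.** The second phenomenon in Theorem 1.2 is fragile. Draw bonuses $b_{u,i}$ independently and uniformly from $[0,\sigma]$. In the *$\sigma$-perturbation* of a game, player $u$ additionally receives $b_{u,i}$ for playing $i$, and the other players pay for this in equal shares. The bonuses are drawn once and are known to all.

**Theorem 1.3.** *Consider a $d$-diffuse separable zero-sum game with $n\ge d+1$ players and at most $m\ge2$ strategies per player. Let $0<\sigma\le1$, and suppose that*

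$$\theta:=\Big(\frac{m^3\ln m}{\sigma^2d}\Big)^{1/4}\le\frac12 .$$

*In the $\sigma$-perturbation, let $Z$ be the set of vectors of defect at most $\epsilon:=4\sqrt{\ln m/d}$. Then $Z$ contains the Shapley value, the payoffs of every Nash equilibrium, and the time-averaged payoffs of every sequence of play in which each player has regret at most $\epsilon$ per round. The expected diameter of $Z$ is at most $64\theta$.*

So in a perturbed network of sufficiently high degree, most no-regret learners earn approximately their Shapley values, although no coalition ever forms.

**A Canonical Equilibrium Payoff.** We turn to our second question. The *$k$-fold replica* of a game has $k$ copies of each player, and each copy plays against uniformly random copies of the other players. In a polymatrix game this replaces each edge by a complete bipartite graph and divides its payoffs by $k$. Let $\varphi^k_u$ be the Shapley value of one copy of $u$.

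The equilibrium payoff vectors of a separable zero-sum game form a polytope $\Pi$. Its *Steiner point* is the expected maximizer of $\xi\cdot p$ over $p\in\Pi$, where $\xi$ is a standard Gaussian vector. For a polygon, this is the average of the vertices weighted by their exterior angles.

**Theorem 1.4.** *For every separable zero-sum game, $\varphi^k$ converges as $k\to\infty$ to the Steiner point of $\Pi$. In particular, the limit is the payoff vector of an exact Nash equilibrium.*

No non-degeneracy is assumed. Gaussian averages of competitive payoffs appear in the work of Champsaur [9] and Hart [12] on non-differentiable markets, and our use of the central limit theorem follows that line. The new step is to connect coalitions with equilibria. A random coalition contains about the same fraction of the copies of every player. It therefore plays against its complement a small perturbation of the *lawyer game* of [8], restricted to legitimate strategies, and the optimal strategies of that game are the Nash equilibria.

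**The Role of Separability.** The limit $\psi(G)=\lim_k\varphi^k$ exists for every finite zero-sum game $G$ (Lemma 5.1). One can therefore ask whether the equivalence extends to a larger class.

**Theorem 1.5.** *A finite zero-sum game $G$ is separable if and only if, for every separable zero-sum game $H$ on the same strategy sets, $\psi(G+H)$ is an equilibrium payoff vector of $G+H$.*

Individual non-separable games may satisfy the equivalence. But on given strategy sets, it fails somewhere in every linear space of zero-sum games that strictly contains the separable ones.

## 2 Definitions

A game has a set $V$ of $n\ge2$ players, strategy sets $[m_u]$, and payoff functions $P_u$, extended multilinearly to mixed profiles. We identify pure strategies with point masses. The game is *zero-sum* if $\sum_uP_u\equiv0$. It is *separable* if

$$P_u(a)=\sum_{w\ne u}A^{u,w}(a_u,a_w)$$

for some matrices $A^{u,w}$, which we also regard as bilinear forms.

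We write $B_u(y)=\max_iP_u(i,y_{-u})$, and call $B_u(y)-P_u(y)$ the *regret* of $u$ at $y$. In a *$\delta$-approximate Nash equilibrium* every regret is at most $\delta$. The set of payoff vectors of exact equilibria is $\Pi$. With $\operatorname{TV}$ denoting total variation distance, the definition of influence gives

$$|B_u(x)-B_u(y)|\le\sum_w\ell_{uw}\operatorname{TV}(x_w,y_w).\tag{2.1}$$

For a zero-sum game and $S\subseteq V$, let $v(S)$ be the value of the matrix game in which the maximizer chooses $a_S$, the minimizer chooses $a_{V\setminus S}$, and the payoff is $\sum_{u\in S}P_u(a)$. Then $v(\emptyset)=0$ and $v(V\setminus S)=-v(S)$. Let $S_t$ contain each player independently with probability $t$. We use Owen's formula [19] for the *Shapley value*:

$$\varphi_u=\int_0^1\mathbb E\big[v(S_t\cup\{u\})-v(S_t)\ \big|\ u\notin S_t\big]\,dt.\tag{2.2}$$

It satisfies $\sum_u\varphi_u=v(V)=0$.

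The defect measures the violation of the equilibrium linear program of [7, 8]. Its basic properties are proved in Appendix A.

**Lemma 2.1.** *In a zero-sum game, let $\sum_up_u=0$ and $\operatorname{def}(p,y)\le\epsilon$. Then the average regret at $y$ is at most $\epsilon$, and both $\|p-P(y)\|$ and $\|p-B(y)\|$ are at most $2\epsilon$. Moreover, $\operatorname{def}(p)=0$ if and only if $p\in\Pi$. If the game is separable, $\Pi$ is a polytope.*

We use Theorem 1.1 of [8]: *every separable zero-sum game has a representation, with the same payoff functions, in which each edge is a constant-sum game.* Subtract half of each edge's constant from each of its endpoints. This translates the payoff vector by a constant vector of sum zero. It translates $\varphi$, $\varphi^k$, $B$ and $\Pi$ by the same vector, and it preserves influences. So in proving Theorems 1.1 and 1.4 we may assume that

$$A^{w,u}(j,i)=-A^{u,w}(i,j).\tag{2.3}$$

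The payoff of the lawyer game is, up to scaling, $R(x,y)=\sum_uP_u(x_u,y_{-u})$. The translation does not affect it, so every separable zero-sum game satisfies

$$R(x,y)=-R(y,x).\tag{2.4}$$

## 3 Value Equivalence on Arbitrary Networks

In Section 3.1 we show that each player's Shapley value is at least her best response payoff against a certain profile, which depends on the player. In Section 3.2 we show that these profiles nearly agree. Section 3.3 gives the lower bound.

**3.1 Marginal Contributions and Best Responses.** Assume (2.3). The edges inside a coalition cancel from its total payoff, and what remains depends only on the marginal strategies of the players. Hence

$$v(S)=\max_{x_S}\ \min_{y_{V\setminus S}}\ \sum_{w\in S,\,u\notin S}A^{w,u}(x_w,y_u).$$

Fix a maximizer $x^S=(x^S_w)_{w\in S}$ for each $S$. For $u\notin S$, let

$$\beta_u(S)=\max_i\sum_{w\in S}A^{u,w}(i,x^S_w)$$

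be the most that $u$ can extract from $S$. The minimization splits over the outsiders, so $v(S)=-\sum_{u\notin S}\beta_u(S)$.

**Lemma 3.1.** *If $V$ is the disjoint union of $S$, $\{u\}$ and $T$, then $v(S\cup\{u\})-v(S)\ge\beta_u(S)+\beta_u(T)$.*

*Proof.* The left side equals $-v(T)-v(S)$, which is

$$\beta_u(S)+\beta_u(T)+\sum_{w\in T}\beta_w(S)+\sum_{w'\in S}\beta_{w'}(T).$$

Bound the last two sums from below by letting each $w\in T$ play $x^T_w$ and each $w'\in S$ play $x^S_{w'}$. The result is

$$\sum_{w\in T,\,w'\in S}\Big(A^{w,w'}(x^T_w,x^S_{w'})+A^{w',w}(x^S_{w'},x^T_w)\Big)=0.\qquad\square$$

For $0<t<1$ and $u\ne w$, define the mixed strategies

$$x^t_w=\mathbb E\big[x_w^{S_t}\mid w\in S_t\big],\qquad x^{t,u}_w=\mathbb E\big[x_w^{S_t}\mid w\in S_t,\ u\notin S_t\big],$$

$$\bar x_w=\int_0^12t\,x_w^t\,dt,\qquad\bar x^{\,u}_w=\int_0^12t\,x_w^{t,u}\,dt.$$

**Lemma 3.2.** *For every player $u$, $\varphi_u\ge B_u(\bar x^{\,u})$.*

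*Proof.* Given $u\notin S_t$, the set $V\setminus(S_t\cup\{u\})$ contains each player other than $u$ independently with probability $1-t$. Insert Lemma 3.1 into (2.2), and substitute $1-t$ for $t$ in the second term. For every strategy $i$ of $u$, this gives

$$\varphi_u\ge2\int_0^1\mathbb E[\beta_u(S_t)\mid u\notin S_t]\,dt\ge\sum_{w\ne u}\int_0^12t\,A^{u,w}(i,x_w^{t,u})\,dt=P_u(i,\bar x^{\,u}).\qquad\square$$

**3.2 The Profiles Nearly Agree.** The strategy $x_w^S$ solves a linear program and may change abruptly with $S$. However, an action of $w$ carries at most $\ln m_w$ nats of information, so it cannot reveal much about the membership of many other players. We use the following standard form of this principle (compare [1]), proved in Appendix A.

**Lemma 3.3.** *Let $(I_u)_u$ be independent bits with mean $t\in(0,1)$, and let $J$ be a random variable on the same space with at most $m$ values. Let $\tau_u$ be the total variation distance between the law of $J$ and its law given $I_u=0$. Then*

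$$\sum_u\tau_u^2\le\frac{t\ln m}{2(1-t)}.$$

*Proof of Theorem 1.1.* By Lemma 3.2, (2.1) and the convexity of $\operatorname{TV}$,

$$\sum_u\big(B_u(\bar x)-\varphi_u\big)_+\le\sum_w\int_0^12t\sum_{u\ne w}\ell_{uw}\operatorname{TV}(x_w^t,x_w^{t,u})\,dt.$$

Fix $w$ and $t$, and condition on $w\in S_t$. Apply Lemma 3.3 to the membership bits of the other players and an action $J$ drawn from $x_w^{S_t}$. By Cauchy–Schwarz, the term of $w$ is at most

$$\Big(\ln m_w\sum_u\ell_{uw}^2\Big)^{1/2}\cdot\sqrt2\int_0^1\frac{t^{3/2}}{\sqrt{1-t}}\,dt.$$

The integral equals $3\pi/8$, and $3\sqrt2\,\pi/8<2$. Finally, $\sum_u\ell_{uw}^2\le1/d$ in a $d$-diffuse game. $\square$

Corollary 1.1 is proved in Appendix A.

**Remark 3.1.** Averaging the payoff error over the players is necessary. Take two contestants and $d\ge2$ referees, each of whom moves $\frac1{2d}$ dollars between them in a direction of her choice. This game is $d$-diffuse. Its function $v$ is a sum of $d$ scaled copies of the one in the introduction, so each contestant has Shapley value $-1/6$. Yet the contestants' payoffs sum to zero in every profile.

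**3.3 A Matching Lower Bound.** Let $d=2qr$ and $\rho=q^{-1/2}$. There are $d$ *donors*, each with strategy set $\{0,1\}^r$, and $d$ *recipients*, each with a single strategy. The recipients form $r$ groups of size $2q$. In each group, $q$ recipients have sign $s_u=1$ and $q$ have sign $s_u=-1$. A donor who plays $a$ pays

$$a_g(s_u+\rho)/(2d)$$

to each recipient $u$ of each group $g$. There are no other payments, so the game is separable, zero-sum and $d$-diffuse.

A donor acting alone avoids the small net cost of setting $a_g=1$. A coalition often ignores this cost, because it is of the same order as the random imbalance between the coalition's positive and negative recipients. Appendix B derives Theorem 1.2 from this.

## 4 Perturbed Games

Assume the hypotheses of Theorem 1.3. We write $P^b$ for the perturbed payoffs, and in this section $B$, $R$ and $\varphi$ refer to the perturbed game. That game is separable and zero-sum. The perturbation raises each influence by at most $1/(n-1)\le1/d$. So the influences are at most $2/d$, and their row and column sums are at most $2$.

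Let $x^*$ be the lexicographically first equilibrium of the perturbed game, and let $\gamma=\sigma\theta/m$. Call a player *undecided* if she has at least two strategies and her two largest pure-strategy payoffs against $x^*$ differ by less than $\gamma$. Let $\zeta$ be the fraction of undecided players. Although $x^*$ depends on the bonuses, it cannot make many players undecided (see Appendix C).

**Lemma 4.1.** $\mathbb E\,\zeta\le8\theta$.

*Proof of Theorem 1.3.* Theorem 1.1 gives $\operatorname{def}(\varphi)\le\epsilon$, and equilibrium payoffs have defect $0$. Consider a sequence of play with average payoff vector $p$ and average profile $y$. By separability, the best fixed strategy of $u$ would have earned $B_u(y)$ per round. So regret at most $\epsilon$ per round gives $\operatorname{def}(p,y)\le\epsilon$. This proves the three inclusions.

Now let $\operatorname{def}(p,y)\le\epsilon$, and consider the loss $P^b_u(x^*)-P^b_u(y_u,x^*_{-u})$. It is nonnegative for every $u$. If $u$ is not undecided, then $x_u^*$ is pure and the loss is at least $\gamma\operatorname{TV}(y_u,x_u^*)$. By (2.4), the sum of the losses is

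$$-R(y,x^*)=R(x^*,y)\le\sum_uB_u(y)\le n\epsilon.$$

Hence $\frac1n\sum_u\operatorname{TV}(y_u,x_u^*)\le\zeta+\epsilon/\gamma$.

Since $\gamma\theta=\sqrt{m\ln m/d}$, we have $\epsilon\le4\gamma\theta$. Also $\gamma\le1$ and $B(x^*)=P^b(x^*)$. Lemma 2.1 and (2.1) now give

$$\|p-P^b(x^*)\|\le2\epsilon+2(\zeta+\epsilon/\gamma)\le16\theta+2\zeta.$$

The diameter of $Z$ is therefore at most $32\theta+4\zeta$, and Lemma 4.1 finishes the proof. $\square$

## 5 Replicated Games

**5.1 The Limit for General Zero-Sum Games.** Let $G$ be any finite zero-sum game. In its $k$-fold replica, a copy of $u$ who plays $i$ receives $P_u(i,z_{-u})$, where $z_w$ is the empirical distribution of the strategies of the copies of $w$. The total payoff is $k\sum_uP_u(z)=0$.

For $\lambda\in[0,1]^V$, define a matrix whose rows $a$ and columns $a'$ are pure profiles of $G$:

$$Q_\lambda(a,a')=\sum_u\lambda_uP_u(a_u,z_{-u}),\qquad z_w=\lambda_wa_w+(1-\lambda_w)a'_w.$$

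Up to a factor $k$, this is the payoff of a coalition that holds a fraction $\lambda_u$ of the copies of each $u$ and plays $a$, while the other copies play $a'$.

For $0<t<1$, let $X_t$ and $Y_t$ be the sets of optimal mixed strategies of the maximizer and the minimizer in $Q_{t\mathbf 1}$. Put

$$g_t(\mu,\nu)=\nabla_\lambda Q_\lambda(\mu,\nu)\big|_{\lambda=t\mathbf 1},\qquad D_t(\xi)=\max_{\mu\in X_t}\min_{\nu\in Y_t}\ \xi\cdot g_t(\mu,\nu).$$

The function $D_t$ is Lipschitz, and so differentiable almost everywhere. The following is proved in Appendix D.

**Lemma 5.1.** *For every finite zero-sum game $G$, the vectors $\varphi^k$ converge to*

$$\psi(G)=\int_0^1\mathbb E\,\nabla D_t(\xi)\,dt,$$

*where $\xi$ is a standard Gaussian vector in $\mathbb R^V$.*

**5.2 The Separable Case.** Let $h(\xi)=\max_{p\in\Pi}\xi\cdot p$.

**Lemma 5.2.** *In a separable game satisfying (2.3), $D_t(\xi)=t\,h(\xi)-(1-t)\,h(-\xi)$.*

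*Proof.* Let $x$ and $y$ be the profiles of marginals of $\mu$ and $\nu$. The terms with coefficient $\lambda_u\lambda_w$ cancel by (2.3), so

$$Q_\lambda(\mu,\nu)=\sum_{u\ne w}\lambda_u(1-\lambda_w)A^{u,w}(x_u,y_w).$$

At $\lambda=t\mathbf 1$ this is $t(1-t)R(x,y)$, a skew-symmetric game of value $0$. A strategy with marginals $x$ is thus optimal, for either side, exactly when $\max_yR(y,x)=\sum_uB_u(x)\le0$. Since $\sum_uB_u(x)$ is the total regret at $x$, this says that $x$ is a Nash equilibrium.

Differentiating and using (2.3) again,

$$g_t(\mu,\nu)_u=(1-t)P_u(x_u,y_{-u})+t\,P_u(y_u,x_{-u}).$$

Let $x$ and $y$ be equilibria. Then $P_u(x_u,y_{-u})\le P_u(y)$ and $P_u(y_u,x_{-u})\le P_u(x)$ for all $u$. By (2.4), the sum of these $2n$ inequalities reads $0\le0$, so all of them are equalities. Hence

$$g_t(\mu,\nu)=tP(x)+(1-t)P(y).$$

The vectors $P(x)$ and $P(y)$ range independently over $\Pi$, and the formula follows. $\square$

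*Proof of Theorem 1.4.* For almost every $\xi$, the maximizer $p(\xi)$ of $\xi\cdot p$ over $\Pi$ is unique and equals $\nabla h(\xi)$. Thus $\nabla D_t(\xi)=t\,p(\xi)+(1-t)\,p(-\xi)$. Its expectation is the Steiner point for every $t$, and Lemma 5.1 applies. The Steiner point belongs to $\Pi$ because $\Pi$ is convex. $\square$

## 6 Non-Separable Games

One direction of Theorem 1.5 follows from Theorem 1.4. For the other, we first show that it is enough to treat a *subgame*, obtained by restricting each player to a nonempty subset of her strategies. Both lemmas of this section are proved in Appendix E.

**Lemma 6.1.** *Let $G_0$ be a subgame of a zero-sum game $G$, and let $H_0$ be a separable zero-sum game on the strategy sets of $G_0$. There is a separable zero-sum game $H$ such that $G+H$ and $G_0+H_0$ have the same $\psi$ and the same $\Pi$.*

A function on a product set is a sum of functions of single coordinates if and only if all its mixed second differences vanish. So if $G$ is not separable, some player's payoff has a nonzero mixed second difference in the strategies of two other players. Call these two players $1$ and $2$, and call the affected player $3$.

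Let $G_0$ be a subgame witnessing this difference. Players $1$ and $2$ keep two strategies each, and everyone else keeps one. Label the two strategies by distinct real numbers, and identify mixed strategies with their means. Then

$$P_u=\alpha_ua_1a_2+(\text{an affine function of }a_1,a_2),\qquad\sum_u\alpha_u=0,\quad\alpha_3\ne0.$$

By adding a separable zero-sum game, we can replace the affine parts by any others that sum to zero. Using a zero-sum edge between $1$ and $2$, we can also replace $(\alpha_1,\alpha_2)$ by any pair with the same sum.

**Lemma 6.2.** *Let $P_u=\alpha_ua_1a_2$ for $u>3$. In each of the following two zero-sum games, $\psi\notin\Pi$ for all sufficiently large $M$.*

*(a) Here $a_1,a_2\in\{0,1\}$, $\sum_{u\ge3}\alpha_u=-4$, and*

$$P_1=4a_1a_2-a_1+Ma_2,\qquad P_2=-a_2+Ma_1,\qquad P_3=\alpha_3a_1a_2+(1-M)(a_1+a_2).$$

*(b) Here $a_1,a_2\in\{-1,1\}$, $\sum_{u\ge3}\alpha_u=0$, $\alpha_3\ne0$, and*

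$$P_1=Ma_2,\qquad P_2=Ma_1,\qquad P_3=\alpha_3a_1a_2-M(a_1+a_2).$$

*Proof of Theorem 1.5.* Suppose first that $\alpha_1+\alpha_2\ne0$, a condition that does not depend on the labels. Use the labels $0,1$. After exchanging the labels of player $1$ if necessary, the sum is positive. Both $\psi$ and $\Pi$ commute with positive scaling of the game, so we may take the sum to be $4$. A suitable $H_0$ then produces game (a).

If $\alpha_1+\alpha_2=0$, use the labels $\pm1$, and a suitable $H_0$ produces game (b). In both cases, Lemmas 6.1 and 6.2 give a separable zero-sum $H$ with $\psi(G+H)\notin\Pi(G+H)$. $\square$

# Omitted Details

## A Defect, Information and Approximate Equilibria

*Proof of Lemma 2.1.* Both $p$ and $P(y)$ have sum zero. So the total regret equals $\sum_u(B_u(y)-p_u)$, which is at most $n\epsilon$. Each of the vectors $P(y)-p$ and $B(y)-p$ has a nonnegative sum, and its positive entries add up to at most $n\epsilon$. This gives the two norm bounds.

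Taking $\epsilon=0$ shows that vectors of defect $0$ lie in $\Pi$. The converse holds because $B(y)=P(y)$ at an equilibrium. Thus $\Pi$ is the projection of the bounded set

$$\Big\{(p,y):\ \sum_up_u=0,\ \ p_u\ge P_u(i,y_{-u})\text{ for all }u,i\Big\}.$$

In a separable game these constraints are linear. $\square$

*Proof of Lemma 3.3.* Since the bits are independent, their mutual informations with $J$ satisfy

$$\sum_u\mathrm I(J;I_u)\le\mathrm I\big(J;(I_u)_u\big)\le\ln m.$$

The law of $J$ is the mixture of its laws given $I_u=0$ and $I_u=1$, with weights $1-t$ and $t$. So the law given $I_u=1$ is at distance $\tau_u(1-t)/t$ from the law of $J$. By Pinsker's inequality,

$$\mathrm I(J;I_u)\ge2(1-t)\tau_u^2+2t\Big(\frac{1-t}t\Big)^2\tau_u^2=\frac{2(1-t)}t\,\tau_u^2.$$

Summing over $u$ proves the claim. $\square$

*Proof of Corollary 1.1.* By Theorem 1.1, there is a profile $y$ with $\operatorname{def}(\varphi,y)\le2\delta^2$. Give player $u$ the modified payoff $P_u(x)-\delta\operatorname{TV}(x_u,y_u)$. It is continuous, and concave in $x_u$, so Kakutani's theorem provides an equilibrium $x$. Since $\operatorname{TV}\le1$, this is a $\delta$-approximate equilibrium of the original game.

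Comparing $x_u$ with the deviation $y_u$, and summing over $u$, gives

$$\delta\sum_u\operatorname{TV}(x_u,y_u)\le-R(y,x)=R(x,y)\le\sum_uB_u(y)\le2n\delta^2.$$

By (2.1), $\operatorname{def}(\varphi,x)\le2\delta^2+2\delta$. Now apply Lemma 2.1. $\square$

## B The Lower Bound

*Proof of Theorem 1.2.* Consider the game of Section 3.3, which has $n=2d$ players. A donor's payoff is $-\frac\rho{2r}\sum_ga_g$. So $a=0$ is strictly dominant, and the unique equilibrium pays everyone $0$.

Let $\mathcal D$ be the set of donors. For a set $U$ of players, let $N_g(U)$ be the sum of $s_u+\rho$ over the recipients of group $g$ in $U$. Each coordinate of each donor's strategy can be optimized separately, so

$$v(S)=\frac1{2d}\sum_g\Big(|\mathcal D\cap S|\max\{0,-N_g(V\setminus S)\}+|\mathcal D\setminus S|\min\{0,N_g(S)\}\Big).$$

Add to $S$ a positive recipient $u$ of group $g$. No term decreases. If $N_g(S)\le-1$, then $\min\{0,N_g(S)\}$ increases by at least $1$. The common Shapley value $\varphi_+$ of the $d/2$ positive recipients therefore satisfies

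$$\varphi_+\ge\frac12\int_0^1(1-t)\Pr\big[N_g(S_t)\le-1\mid u\notin S_t\big]\,dt.$$

The right side depends only on $q$. As $q\to\infty$, the conditional law of $N_g(S_t)/\sqrt q$ converges to a Gaussian with mean $2t$ and variance $2t(1-t)$. The integral thus has a positive limit. Hence there are absolute constants $c_0,q_0>0$ with $\varphi_+\ge c_0$ for all $q\ge q_0$.

Now let $y$ be any profile. Let $\bar a_g$ be the probability that $a_g=1$, averaged over the donors, and let $\bar a$ be the average of the $\bar a_g$. Donors have $B_u(y)=0$. A recipient in group $g$ has $B_u(y)=\bar a_g(s_u+\rho)/2\le\bar a_g$.

The sum of $B_u(y)-\varphi_u$ over all players equals $d\bar a\rho/2\ge0$. The sum over all players except the positive recipients is consequently at least $\frac d2(\varphi_+-\bar a)$. Both sums are at most $n\operatorname{def}(\varphi,y)$. Therefore

$$\operatorname{def}(\varphi,y)\ge\frac14\max\{\bar a\rho,\ \varphi_+-\bar a\}\ge\frac{c_0\rho}8=\frac{c_0}8\sqrt{\frac{2r}d}\ge\frac{c_0}8\sqrt{\frac{\ln m}d}.$$

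The theorem follows with $c=c_0/8$. $\square$

## C Few Players Are Undecided

*Proof of Lemma 4.1.* We estimate the payoffs against $x^*$ from a small sample of actions, and then bound all possible samples at once. Here $P$, $A$ and $\ell$ refer to the unperturbed game.

Let $F_{u,i}=P_u(i,x^*_{-u})$. Up to a term independent of $i$, the perturbed payoff of strategy $i$ is $F_{u,i}+b_{u,i}$. Put $\kappa=\theta/\ln m$, which is less than $1$. Let $W$ contain each player independently with probability $\kappa$, independently of $b$. For an assignment $j$ of pure strategies to $W$, define

$$\hat F_{u,i}(j)=\sum_{w\ne u}A^{u,w}(i,1)+\frac1\kappa\sum_{w\in W\setminus\{u\}}\big(A^{u,w}(i,j_w)-A^{u,w}(i,1)\big).$$

Given $b$, draw $J_w\sim x_w^*$ independently of each other and of $W$. Conditionally on $b$, the variable $\hat F_{u,i}(J_W)$ has mean $F_{u,i}$ and variance at most $\sum_w\ell_{uw}^2/\kappa\le1/(\kappa d)$. Call $u$ *badly estimated* if $|\hat F_{u,i}(J_W)-F_{u,i}|>\gamma$ for some $i$. By Chebyshev's inequality, this has probability at most

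$$\frac m{\kappa d\gamma^2}=\theta.$$

Next fix $W$ and $j$. The numbers $\hat F_{u,i}(j)$ do not depend on $b$. Let $N(j)$ count the players $u$ for whom the two largest of the numbers $\hat F_{u,i}(j)+b_{u,i}$ differ by less than $3\gamma$. These events are independent across players.

We bound their probabilities as in the isolation lemma [16]. If $u$ is counted, then some $b_{u,i}$ lies in an interval of length $3\gamma$ determined by her other bonuses. This has probability at most $3m\gamma/\sigma=3\theta$. Hence $\mathbb E\,e^{N(j)}\le e^{3(e-1)\theta n}\le e^{6\theta n}$. There are at most $m^{|W|}$ assignments, so Jensen's inequality gives

$$\mathbb E\big[\max_jN(j)\mid W\big]\le|W|\ln m+6\theta n.$$

An undecided player is either badly estimated or counted by $N(J_W)$. Therefore $\mathbb E\,\zeta\le\theta+\kappa\ln m+6\theta=8\theta$. $\square$

## D The Limit of the Shapley Value

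We use the following theorem of Mills [15]. *If a matrix game $C$ has optimal strategy sets $X$ and $Y$, then for every matrix $C'$ of the same size,*

$$\lim_{\eta\downarrow0}\frac{\operatorname{val}(C+\eta C')-\operatorname{val}(C)}\eta=\max_{\mu\in X}\min_{\nu\in Y}\mu^{T}C'\nu.$$

*Proof of Lemma 5.1.* Let $f(\lambda)=\operatorname{val}(Q_\lambda)$. We first show that a coalition with $k\lambda_u$ copies of each $u$ has minmax value $kf(\lambda)$.

Fix pure strategies for all copies. Let $x_w$ and $y_w$ be the empirical distributions of the copies of $w$ inside and outside the coalition, chosen arbitrarily if there are none. The coalition receives $k\sum_u\lambda_uP_u(x_u,z_{-u})$, where $z_w=\lambda_wx_w+(1-\lambda_w)y_w$. By multilinearity this is $k\,\mathbb E\,Q_\lambda(a,a')$, with $a\sim\prod_wx_w$ and $a'\sim\prod_wy_w$ independent. So every pure strategy of either side is equivalent to a mixed strategy in $kQ_\lambda$. Conversely, each side can play any pure strategy of $Q_\lambda$ by having its copies of each player act alike. This proves the claim.

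The entries of $Q_\lambda$ are polynomials in $\lambda$, and the value of a matrix game is $1$-Lipschitz in the maximum norm. Hence $f$ is $L$-Lipschitz on $[0,1]^V$ in the Euclidean norm $|\cdot|$, for some $L$. By Mills's theorem,

$$\frac{f(t\mathbf 1+\eta\xi)-f(t\mathbf 1)}\eta\longrightarrow D_t(\xi)\qquad(\eta\downarrow0).\tag{D.1}$$

The quotients are $L$-Lipschitz in $\xi$, so the convergence is uniform on compact sets.

Let the variables $k\Lambda_u$ be independent binomials with parameters $k$ and $t_u$. We compute the derivative of $\mathbb Ef(\Lambda)$ in $t_u$, at the point $t\mathbf 1$, in two ways. Differentiating copy by copy shows that it is the integrand of (2.2) for a copy of $u$. Differentiating the binomial probabilities shows that it is

$$\mathbb E\Big[f(\Lambda)\,\frac{k(\Lambda_u-t)}{t(1-t)}\Big].$$

Put $\eta=\sqrt{t(1-t)/k}$ and $\xi^k=(\Lambda-t\mathbf 1)/\eta$. Since $\mathbb E\,\xi^k=0$, we obtain

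$$\varphi^k=\int_0^1\mathbb E\Big[\xi^k\,\frac{f(t\mathbf 1+\eta\xi^k)-f(t\mathbf 1)}\eta\Big]dt.$$

Fix $t\in(0,1)$. The vector $\xi^k$ converges in law to $\xi$, and its fourth moments are bounded in $k$. The expression in brackets has length at most $L|\xi^k|^2$, so it is uniformly integrable. By (D.1), its expectation converges to $\mathbb E[\xi D_t(\xi)]$, which equals $\mathbb E\,\nabla D_t(\xi)$ by Gaussian integration by parts. These expectations have length at most $L\,\mathbb E|\xi^k|^2=Ln$ for all $t$ and $k$. Dominated convergence finishes the proof. $\square$

## E Non-Separable Games

Let $z=ta+(1-t)a'$. In any zero-sum game,

$$t\sum_uP_u(a_u,z_{-u})+(1-t)\sum_uP_u(a'_u,z_{-u})=\sum_uP_u(z)=0.$$

It follows that $Q_{t\mathbf 1}=t(1-t)K_t$, where

$$K_t(a,a')=\sum_u\big(P_u(a_u,z_{-u})-P_u(a'_u,z_{-u})\big).$$

So $X_t$ and $Y_t$ are the optimal strategy sets of $K_t$. A term of $P_u$ that does not depend on $u$'s own strategy does not affect $K_t$.

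*Proof of Lemma 6.1.* As in Section 2, write $H_0$ as a game satisfying (2.3) plus a constant vector of sum zero. Extend its matrices by zeros to the strategy sets of $G$. In addition, make each player who uses a strategy outside $G_0$ pay a fine $\Phi$ to a fixed other player. This defines a separable zero-sum game $H$.

For large $\Phi$, the strategies outside $G_0$ are strictly dominated in $G+H$. So $G+H$ and $G_0+H_0$ have the same $\Pi$.

In $K_t(a,a')$, the fines contribute $-\Phi$ for each coordinate of $a$ outside $G_0$, and $+\Phi$ for each such coordinate of $a'$. The rest of $K_t$ is bounded independently of $t$ and $\Phi$. For large $\Phi$, and all $t$, every row or column with such a coordinate is therefore strictly dominated. Hence the two games have the same $X_t$ and $Y_t$. Their matrices $Q_\lambda$ agree on profiles of $G_0$, so they have the same $D_t$ and the same $\psi$. $\square$

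*Proof of Lemma 6.2.* Write $z_i=ta_i+(1-t)a_i'$ for $i=1,2$.

**(a)** Strategy $0$ is strictly dominant for player $2$, and player $1$'s unique best response to it is $0$. So $\Pi=\{0\}$. We have

$$K_t(a,a')=(4z_2-1)(a_1-a_1')-(a_2-a_2').$$

Since $-1\le4z_2-1\le3$, it follows that $K_t(a,a')\le3a_1+a_1'+a_2'$. If $t\ge3/4$ and $a=(1,1)$, then $4z_2-1\ge2$, and so $K_t((1,1),a')\ge1-2a_1'+a_2'$.

Let $t\ge3/4$ and $(\mu,\nu)\in X_t\times Y_t$. The inequality $K_t(\mu,\nu)\ge K_t((1,1),\nu)$ gives $\mathbb Ea_1+\mathbb Ea_1'\ge1/3$. Hence $\mathbb Ez_1\ge(1-t)/3$. For other values of $t$ we use only $\mathbb Ez_1\ge0$.

The part of $Q_\lambda$ that involves $M$ is

$$M(\lambda_1-\lambda_3)\big(\lambda_2a_2+(1-\lambda_2)a_2'\big)+M(\lambda_2-\lambda_3)\big(\lambda_1a_1+(1-\lambda_1)a_1'\big).$$

So $g_t(\mu,\nu)_2\ge M\,\mathbb Ez_1-C$, where $C$ is independent of $M$, $t$, $\mu$ and $\nu$. By the definition of $D_t$, the derivative $\partial_2D_t$ is at least the minimum of $g_t(\mu,\nu)_2$ over $X_t\times Y_t$, wherever it exists. Lemma 5.1 gives

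$$\psi_2\ge M\int_{3/4}^1\frac{1-t}3\,dt-C=\frac M{96}-C.$$

This is positive for large $M$, so $\psi\notin\Pi$.

**(b)** The payoff vector $p$ of every mixed profile satisfies

$$p_1+p_2+p_3=\alpha_3\,p_1p_2/M^2.\tag{E.1}$$

We show that $\psi$ does not. No player's payoff depends on her own strategy. So $K_t=0$, all strategies are optimal, and the zero-sum property gives $g_t(a,a')=P(z)$. Put $\omega_1=\xi_2-\xi_3$ and $\omega_2=\xi_1-\xi_3$. Then $D_t(\xi)$ is the value of the matrix game

$$(a,a')\mapsto M(\omega_1z_1+\omega_2z_2)+\Big(\sum_{u\ge3}\alpha_u\xi_u\Big)z_1z_2.$$

Fix $t\in(0,1)$ and $\xi$ with $\omega_1\omega_2\ne0$. For large $M$, the choices $a_i=\operatorname{sgn}\omega_i$ and $a_i'=-\operatorname{sgn}\omega_i$ are strictly dominant at $\xi$ and in a neighborhood of it. Thus $\nabla D_t(\xi)=P(z)$, with $z_i=(2t-1)\operatorname{sgn}\omega_i$.

The matrix above also shows that, for all $M$,

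$$|\partial_1D_t|\le M,\qquad|\partial_2D_t|\le M,\qquad|(\partial_1+\partial_2+\partial_3)D_t|\le|\alpha_3|.$$

Let $M\to\infty$. By bounded convergence, $\psi_1/M$ and $\psi_2/M$ tend to $0$, while

$$\psi_1+\psi_2+\psi_3\longrightarrow\alpha_3\int_0^1(2t-1)^2dt\cdot\mathbb E\operatorname{sgn}(\omega_1\omega_2).$$

The Gaussians $\omega_1$ and $\omega_2$ have correlation $1/2$, so the expectation is $\frac2\pi\arcsin\frac12=\frac13$. The limit is $\alpha_3/9\ne0$. Hence $\psi$ violates (E.1) for large $M$, and $\psi\notin\Pi$. $\square$
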